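# From Consecutive Ones to Few Gaps: Gap-Optimal User Rankings for Nearly Consistent Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ability discovery asks for a ranking of users from their answers, without an answer key. Consistent answers give a response matrix with the Consecutive Ones Property (C1P), and both combinatorial and spectral methods solve this ideal case. Their guarantees end with the first inconsistent answer.

We study the problem of finding a ranking with the fewest *gaps* between the blocks of ones in the columns, and give two exact algorithms for this NP-hard problem. The first works on every binary matrix and takes time $2^{O(g)}$ times a polynomial in the input size, where $g$ is the optimal number of gaps. Gaps may be arbitrarily long. The dependence on $g$ is optimal under the Exponential Time Hypothesis. The second takes quasi-polynomial time whenever deleting a constant number of items and users would make the matrix consistent, however many gaps they cause. It follows from a quasi-polynomial algorithm for the traveling salesman problem on the sum of a circular (Kalmanson) metric with a given cyclic order and a metric on a bounded number of classes.

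## I. Introduction

**Motivation.** Chen, Mitra, Ravi and Gatterbauer [1] argue that a principled method for ability discovery should be exact on consistent responses and should still return a ranking otherwise. Their spectral method HITSnDIFFs (HnD) is a heuristic outside the consistent case. Two examples show why one would like exactness to reach further.

*Example 1 (A few ambiguous options).* An instructor runs a long quiz on which stronger students pick better options. Three options are exceptions: each attracts one group of weak students and, for a different reason, one group of strong students. The true ranking has only three gaps. Still, hundreds of answers might have to change to make the matrix consistent.

*Example 2 (A broken question).* In a crowdsourcing task, one question is displayed incorrectly and two workers click arbitrarily. All other answers are consistent. The errors have few sources, but they can cause a large number of gaps.

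**The gap minimization problem.** In a given ranking, the users who chose an option form one or more blocks. Every block after the first counts as a gap. We want a ranking with the fewest gaps in total. The optimum is zero exactly when the rows can be permuted to obey C1P.

**Connection to the traveling salesman problem.** Gap minimization is the traveling salesman problem (TSP) under Hamming distance, measured above its trivial lower bound. In this form it has long been used in physical mapping [2].

**Assumptions.** Errors can be adversarial, and we are not told where they are. As in the binary response matrix of [1], an unanswered item contributes zeros. We do not distinguish a ranking from its reverse.

**Our approach.** We compare an unknown optimal ranking with a reference ranking that handles most columns correctly. The two can be far apart. We show that some optimal ranking can nevertheless be assembled from intervals of the reference ranking, with only a few open connections at each step. Dynamic programming then finds it.

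**Contributions.**

1. We show that gap minimization is fixed-parameter tractable in the number of gaps, with a deterministic single-exponential algorithm (Theorem 1). It takes polynomial time for logarithmically many gaps.
2. We solve the TSP on $N$ cities in time $N^{O(q\log N+s)}$ when, apart from $s$ given exceptional cities, the distance is a circular metric with a given order plus a metric on $q$ classes (Theorem 2). This gives optimal rankings in quasi-polynomial time for a constant number of corrupted items and users, when items have a bounded number of options (Theorem 3). For general binary matrices, each column counts as one item.
3. We give hardness results that limit how far these bounds can be improved (Proposition 2).

**Outline.** Section II defines the problem. Section III presents the algorithms and Section IV their limits. Section V discusses further related work and Section VI concludes. Complete proofs are in Appendix B.

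## II. Formal setup

### A. Gap minimization problem formulation

There are $m\ge2$ users and $n$ items, each with at most $k\le m$ options. A user chooses at most one option per item. We identify each column of the binary response matrix $\mathbf C$ with the set of users who chose that option, and write $\mathcal F$ for the multiset of nonempty columns. Every binary matrix arises in this way with $k=1$.

**Definition 1 (Gaps).** A *block* of a set $S$ in a ranking $\sigma$ is a maximal group of consecutive users in $S$. Let
$$\operatorname{gap}(\sigma)=\sum_{S\in\mathcal F}\big(\text{number of blocks of }S\text{ in }\sigma-1\big).$$
A ranking is *optimal* if it attains $\operatorname{OPT}(\mathbf C)=\min_\sigma\operatorname{gap}(\sigma)$.

### B. The nearly ideal case

Flipping one entry changes the number of gaps of any ranking by at most one. This gives the following link between optimal and true rankings.

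**Observation 1.** Suppose $\mathbf C$ differs from a consistent matrix $\mathbf C_0$ in $f$ entries. Then $\operatorname{OPT}(\mathbf C)\le f$, and every optimal ranking for $\mathbf C$ has at most $2f$ gaps on $\mathbf C_0$. In particular, it is the true ranking if all other rankings have more than $2f$ gaps on $\mathbf C_0$.

The spectral rankings of HnD and of Atkins, Boman and Hendrickson (ABH) [3] can be far from optimal already for $f=1$.

**Proposition 1.** For every $m\ge 8$ there is a matrix, one entry away from a consistent one, with $\operatorname{OPT}=1$ on which HnD and ABH return rankings with at least $m/4-2$ gaps.

### C. Relation to the TSP

We view a ranking as a Hamiltonian path on the users. Give the edge $uv$ the weight $w(u,v)=(\mathbf C\mathbf C^\top)_{uv}$, the number of columns that contain both users. The number of blocks of $S$ is $|S|$ minus the number of path edges inside $S$. Hence
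$$\operatorname{gap}(\sigma)=\sum_{S\in\mathcal F}(|S|-1)-w(\sigma).\tag{1}$$
Optimal rankings are therefore the heaviest Hamiltonian paths.

We can also close the path through an *empty user* who answers nothing. Each block is entered once and left once, so the Hamming length of this tour is
$$2|\mathcal F|+2\operatorname{gap}(\sigma).\tag{2}$$

**State of the art on gaps.** Booth and Lueker [4] decide whether $\operatorname{OPT}=0$ in linear time. The general problem, known as consecutive block minimization, is NP-hard [5]. The number of *blocks* has a $3/2$-approximation [6]. For gaps this gives only $\frac32\operatorname{OPT}+\frac12|\mathcal F|$, which says little about a nearly consistent matrix. We know of no earlier algorithm with running time $f(\operatorname{OPT})$ times a polynomial.

**Our goal.** We want exact algorithms whose running time is governed by the amount of inconsistency, with no restriction on the consistent part of the matrix.

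## III. A family of interval algorithms

**Required background.** We use the rank-based pruning of Bodlaender, Cygan, Kratsch and Nederlof [7]. Two perfect matchings on the same points *fit* if their union, as a multigraph, is a single cycle.

**Lemma 1 ([7]).** Given a list $\mathcal A$ of weighted perfect matchings on $h$ points, one can compute a sublist of size at most $2^{h-1}$ in time $2^{O(h)}|\mathcal A|^{O(1)}$ with the following property. If a member of $\mathcal A$ fits a matching $M'$, then so does a member of the sublist with at least the same weight.

### A. Tame rankings

We add the columns one at a time, following the iterative compression method of Reed, Smith and Vetta [8]. Fix a bound $g$. Suppose that $Z$ is the new column and that a reference ranking has at most $g$ gaps on the other columns. Number the users $1,\dots,m$ in this ranking. An *interval* is a set of consecutive numbers.

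Among the columns other than $Z$, let $\mathcal I$ contain those that are intervals and $\mathcal B$ the rest. For an interval $I=[a,b]$ and $a\le c<b$, define
$$X_I(c)=\{S\in\mathcal I:\ c,c+1\in S\ \text{ and }\ I\not\subseteq S\}.$$
Position $c$ is *thin* in $I$ if $|X_I(c)|\le g$. Put $R=12g+5$.

**Definition 2 (Tame paths).** The path on a single user is tame. A Hamiltonian path on a longer interval $I$ is tame if it has one of the following forms.

- *Join.* The interval $I$ is cut into two intervals, and tame paths on them are connected by one edge.
- *Shuffle.* The interval $I$ is cut at thin positions into intervals $I_1<\dots<I_\ell$ with $\ell\ge2$. Tame paths on them are concatenated in any order and orientation such that each prefix $I_1\cup\dots\cup I_j$ has at most $R$ blocks.

A join may cut many columns, but it adds just one edge. A shuffle may have many parts, but few columns and few edges cross each of its cuts.

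**Lemma 2 (Normal form).** If $\operatorname{OPT}\le g$, then some optimal ranking is tame.

*Proof sketch.* Decompose an optimal ranking along the sets that are consecutive in both rankings. If such a set cannot be split in two, then every column of $\mathcal I$ that connects its parts without containing them all must have a gap. Apart from $O(g)$ exceptions, the parts then fall into $O(g)$ groups of interchangeable members. Sorting each group gives a shuffle.

### B. Our algorithm for few gaps

For each interval $I$ and each pair of ends $u,v$, we store a path that is at least as heavy as every tame $u$–$v$ path on $I$. Joins are easy to enumerate. We find shuffles by sweeping through $I$ from left to right while keeping at most $R$ unfinished paths.

Remembering the ends of these paths would take $m^{O(g)}$ states. At a thin position, however, an end affects later edges only through one of $O(g)$ *types*. Except for one bit, the types are monotone in the user number. So there are only $2^{O(g)}$ possible sequences of types, and Lemma 1 leaves $2^{O(g)}$ partial solutions for each sequence.

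> **Algorithm 1.** *Input:* matrix $\mathbf C$ and bound $g$.
>
> 1. Start with no columns and any ranking.
> 2. For each column in turn:
>    - Add the column, and number the users by the current ranking.
>    - For all intervals by increasing length, and all pairs of ends, store the heaviest path found by a join or a sweep.
>    - Make the heaviest stored path on $[1,m]$ the current ranking. If it has more than $g$ gaps, report $\operatorname{OPT}>g$ and stop.
> 3. Return the current ranking.

**Theorem 1 (Few gaps).** For every response matrix $\mathbf C$, an optimal ranking can be computed deterministically in time $2^{O(\operatorname{OPT}(\mathbf C))}(mn)^{O(1)}$.

Complementing coordinates turns any chosen point of the hypercube into the empty user. Equation (2) therefore gives the following.

**Corollary 1.** Consider points in $\{0,1\}^D$ on which no coordinate is constant. If their shortest Hamming tour has length $2D+2g$, then it can be found in time $2^{O(g)}$ times a polynomial in the input size.

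### C. Our algorithm for corrupted items and users

One corrupted item can make $\operatorname{OPT}$ large, so Example 2 needs a different argument. We give it for a general class of TSP instances.

Place a set $V$ of cities on a circle. A *split* is a partition of $V$ into two nonempty arcs. A *circular metric* assigns a weight $\lambda\ge0$ to each split and defines $\delta(u,v)$ as the total weight of the splits that separate $u$ from $v$. These are the Kalmanson metrics [9], [10]. A *$q$-class metric* is a pseudometric $\rho$ on $V$, together with a partition of $V$ into at most $q$ classes inside which $\rho$ is zero.

**Theorem 2 (Circular metric plus few classes).** Consider a symmetric TSP instance on $N$ cities $V\cup O$ with $|O|=s$, where $O$ and a cyclic order of $V$ are given. Suppose that the distance on $V$ is $\delta+\rho$, where $\delta$ is circular for this order and $\rho$ is a $q$-class metric. Distances involving $O$ are arbitrary. Given $q$, a shortest tour can be computed with $N^{O(q\log N+s)}$ arithmetic operations.

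The theorem places no bound on the size of $\rho$ relative to $\delta$. Its proof rests on two lemmas. For a fixed tour, let $e(A,B)$ be the number of tour edges between $A$ and $B$.

**Lemma 3 (No two thick bundles cross).** Some shortest tour satisfies
$$\min\{e(A,A'),\,e(B,B')\}\le 2q$$
for all disjoint nonempty arcs $A,B,A',B'$ of $V$ in this cyclic order.

**Lemma 4 (Balanced cuts).** Take the tour of Lemma 3 and put $t=2q(1+2\lceil\log_2N\rceil)+4$. For every $Y\subseteq V$ with $|Y|\ge4$, there is a split crossed by at most $t$ tour edges that has at least $\lfloor|Y|/4\rfloor$ cities of $Y$ on each side.

*Proof sketch.* If two edges from $A$ to $A'$ start in the same class, exchanging their ends cannot increase the $\rho$-length. So it cannot decrease the $\delta$-length. This forces an inequality between split weights, and two such edges from $B$ to $B'$ would force the opposite one. A binary search turns Lemma 3 into Lemma 4. Cutting recursively then gives a dynamic program with $O(q\log N+s)$ open connections.

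**Theorem 3 (Few sources of errors).** Suppose that deleting at most $d$ items and $s$ users from $\mathbf C$ leaves a matrix with optimum at most $g$. Put $q=(k+1)^d(g+1)$. Given only the numbers $d,s,g$, an optimal ranking for the *entire* matrix $\mathbf C$ can be computed in time
$$n^{O(d+1)}\,m^{O(q\log m+s)}.$$

The bound is quasi-polynomial when $k$ and $d$ are constant and $g$ and $s$ are polylogarithmic. It needs this bound on the number of options: the abstract's statement about a constant number of items is to be read with $k$ bounded.

### D. Complexity comparison

| Method | Guaranteed optimal for | Time |
|---|---|---|
| Booth and Lueker [4] | consistent matrices | linear |
| HnD [1] | a unique C1P order and equal row sums | linear per iteration |
| Theorem 1 | all matrices | $2^{O(\operatorname{OPT})}(mn)^{O(1)}$ |
| Theorem 3 | $O(1)$ corrupted items and users, $k=O(1)$ | $n^{O(1)}m^{O(\log m)}$ |

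Our exponents are large, and we make no claim about practical speed.

## IV. Limits

The Exponential Time Hypothesis (ETH) states that 3-SAT has no algorithm that is subexponential in the number of variables.

**Proposition 2.**

1. Under ETH, gap minimization has no algorithm with running time $2^{o(\operatorname{OPT})}(mn)^{O(1)}$.
2. Gap minimization is NP-hard for matrices with $O(\log m)$ columns.
3. It is NP-hard for matrices whose columns can be divided into two groups that are each consistent.

Part 1 matches Theorem 1. By part 2, the exponent in Theorem 3 cannot be made polynomial in $d$ and $\log m$ unless NP has quasi-polynomial algorithms. Part 3 shows that a second ability, tested by arbitrarily many items, already makes the problem hard.

## V. Additional related work

**Other distances from C1P.** Bounding the gaps in each column separately leads to NP-hard problems even for constant bounds [11]. Deleting few columns to reach C1P is fixed-parameter tractable [12]. This does not yield Theorem 1: the deleted columns may have many gaps, and an optimal ranking may break different columns. Fomin et al. [13] study the total number of gaps in interval representations of graphs and ask for the parameterized complexity of recognition. We treat the matrix version and do not settle their question.

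**Solvable cases of the TSP.** Kalmanson [9] showed that the cyclic order itself is optimal for a circular metric, which is the case $q=1$, $s=0$ of Theorem 2. Deĭneko et al. [14] solve planar Euclidean instances with few points inside the convex hull. Our join rule is a standard interval recursion, and Burkard et al. [15] use a similar dynamic program on a given PQ-tree.

**Techniques.** The decomposition that starts the proof of Lemma 2 is the usual one for common intervals of permutations [16]. Deriving separators for an optimal tour from edge exchanges is known in geometric settings. The closest example is Kisfaludi-Bak's quasi-polynomial algorithm for well-spaced points in the hyperbolic plane [17].

## VI. Conclusions

Gap-optimal rankings can be computed exactly well beyond the consistent case. The running time is single-exponential in the number of gaps, which is optimal under ETH. For bounded $k$, it is quasi-polynomial when arbitrarily many errors come from a constant number of items and users. We do not know whether this second bound can be made polynomial. Our results concern optimization, and they give no statistical guarantee for item response models in which every answer is noisy.

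## Appendix A. Nomenclature

| Symbol | Meaning |
|---|---|
| $m,n,k$ | numbers of users, items, and options per item |
| $g$, $R$ | bound on the gaps, and $12g+5$ |
| $w(u,v)$ | number of columns containing both users |
| $Z,\mathcal I,\mathcal B$ | new column, old interval columns, other old columns |
| $X_I(c)$ | columns of $\mathcal I$ that contain $c$ and $c+1$ but not all of $I$ |
| $\delta,\rho$ | circular metric and class metric |
| $N,q,s$ | numbers of cities, classes, and exceptional cities |

## Appendix B. Proofs

### 1. Few gaps

We recall the proof of Lemma 1 for completeness.

**Proof of Lemma 1.** For a matching $M$, define a vector $x_M$ over $\mathbb F_2$ indexed by the sets of points that contain point 1. An entry is 1 if its set is a union of pairs of $M$. If $M\cup M'$ has $r$ cycles, then $\langle x_M,x_{M'}\rangle=2^{r-1}\bmod 2$. So the inner product is 1 exactly when the matchings fit.

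Scan $\mathcal A$ by decreasing weight, and keep a matching if its vector is independent of those already kept. A discarded vector is a sum of kept vectors whose matchings are at least as heavy. If its inner product with $x_{M'}$ is 1, the same holds for one of the summands. ∎

**Proof of Lemma 2.** Let $\sigma$ be optimal. Call a column *ordinary* if it belongs to $\mathcal I$ and has no gap in $\sigma$, and *special* otherwise. At most $g$ columns of $\mathcal I$ are special, and $|\mathcal B|\le g$. Including $Z$, there are at most $2g+1$ special columns. They have at most $3g+1$ blocks in $\sigma$. The boundaries of these blocks cut $\sigma$ into at most $6g+3$ *stretches*, and every special column is constant on every stretch.

*The decomposition.* Call a nonempty set *common* if it is an interval and is consecutive in $\sigma$. Two sets *overlap* if they intersect and neither contains the other. The union, intersection and differences of overlapping common sets are common.

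We build a tree of common sets with root $[1,m]$. Let $I$ be a node with $|I|\ge2$. If $I$ is the disjoint union of two common sets, make them its children.

Otherwise call $I$ *prime*, and let its children be its maximal common proper subsets. These cover $I$, since singletons are common. They are also disjoint. Indeed, if two of them, $A$ and $B$, intersected, then $A\cup B=I$ by maximality, and $I$ would be the disjoint union of $A$ and $B\setminus A$.

No common set $S$ overlaps a prime node $I$, since $I\cap S$ and $I\setminus S$ would be common. Ordinary columns are common. Therefore:

> (∗) Every ordinary column is disjoint from a prime node $I$, contains $I$, or lies inside one child of $I$.

By (∗), if $c$ is a position between two children of $I$, then all columns in $X_I(c)$ are special. Hence $c$ is thin.

*Sorting.* Take a prime node $I$ and a stretch. The children of $I$ that lie entirely in this stretch follow one another in the ranking. Rearrange them in increasing order of user numbers, moving each child as a unit.

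Every user stays in its stretch, so the special columns keep their numbers of blocks. The ordinary columns remain consecutive by (∗). All tree nodes remain consecutive, and the order of the children of every other node is unchanged. We can thus sort for all prime nodes and all stretches, and the result is still optimal.

Now consider a prefix of the children of a prime node, taken by user number. In each stretch, its sorted children contribute at most one block. At most $6g+2$ children lie in no single stretch, because each contains a stretch boundary. The prefix therefore has at most $(6g+3)+(6g+2)=R$ blocks. So prime nodes are shuffles, and all other internal nodes are joins. ∎

**The sweep.** Fix $I=[a,b]$ and distinct $u,v\in I$. Assume that paths have been stored for all shorter intervals.

A *partial solution at $c$* is a set $F$ of at most $R$ vertex-disjoint paths covering $[a,c]$ in which $u$ and $v$, if present, have degree at most one. A user $y\le c$ has $2-\deg_F(y)$ *stubs*. One stub of $u$ and one stub of $v$, if present, are *reserved*. List the stubs by increasing user number, with a reserved stub first in case of a tie. Pairing the two stubs of each path gives a perfect matching $M(F)$ on the places of this list. The list has length at most $2R$.

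The columns of $\mathcal B$ have at most $2g$ blocks in the reference ranking. Their boundaries cut $[1,m]$ into at most $4g+1$ *zones*. For a thin position $c$, the *type* of a user $y\in[a,c]$ consists of

- the zone of $y$,
- the number of columns of $X_I(c)$ that contain $y$, and
- whether $y\in Z$.

The *signature* of $F$ records, for each place in the list, the type of its user and whether the stub is reserved.

**Lemma 5.** Let $c$ be thin. If $y,y'\in[a,c]$ have the same type, then $w(y,z)=w(y',z)$ for every $z\in[c+1,b]$. There are $2^{O(g)}$ signatures at $c$.

*Proof.* Assume $y<y'$. The two users agree on $Z$, on $\mathcal B$, and on all columns containing $I$. Any other column that contains $z$ and one of $y,y'$ is an interval through $c$ and $c+1$, so it belongs to $X_I(c)$. Each column of $X_I(c)$ that contains $y$ also contains $y'$. Their counts are equal, so they lie in the same columns of $X_I(c)$. This proves the first claim.

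Both the zone and the count are nondecreasing in $y$. As $y$ runs through $[a,c]$, the pair of them takes at most $5g+1$ values, in a fixed order. There are at most $2^{2R+5g+1}$ nondecreasing sequences of these values of length at most $2R$. The two remaining bits per stub contribute a factor of at most $4^{2R}$. ∎

The sweep starts with the empty partial solution at $a-1$. It visits the thin positions in increasing order, and then $b$. At position $c'$, it tries all combinations of

- a partial solution $F$ kept at an earlier position $c$, where $[c+1,c']\ne I$,
- a stored path $Q$ on $[c+1,c']$, and
- at most two edges between ends of $Q$ and ends of paths of $F$.

It collects the combinations that are partial solutions at $c'$. If $c'<b$, it groups them by signature and prunes each group with Lemma 1, giving $M(F)$ the weight $w(F)$. At $b$, it returns the heaviest collected solution that is a single path, if there is one. Such a path has ends $u$ and $v$. By Lemmas 1 and 5, the sweep takes time $2^{O(g)}(mn)^{O(1)}$.

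**Lemma 6.** The path stored for $(I,u,v)$ is at least as heavy as every tame $u$–$v$ path on $I$.

*Proof.* We use induction on $|I|$, starting from the trivial paths on single users. Take a tame $u$–$v$ path. Replace each of its parts by the stored path with the same ends, and call the result $P$. By induction, the weight has not decreased. If the tame path was a join, the algorithm tries $P$.

Otherwise let the parts be $I_1<\dots<I_\ell$, with right ends $c_1<\dots<c_\ell=b$, and put $c_0=a-1$. For $j=0,\dots,\ell-1$ we construct a Hamiltonian $u$–$v$ path $P_j$ on $I$ such that

1. $w(P_j)\ge w(P)$,
2. its restriction to $[a,c_j]$ is kept by the sweep,
3. it traverses each of $I_{j+1},\dots,I_\ell$ by a stored path, and
4. each $[a,c_i]$ with $i\ge j$ has at most $R$ blocks in it.

Take $P_0=P$. Given $P_{j-1}$, let $F$ be its restriction to $[a,c_j]$. By properties 2–4, the sweep collects $F$.

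Close $P_{j-1}$ into a cycle through a dummy vertex adjacent to $u$ and $v$. The cycle edges that leave $[a,c_j]$ correspond bijectively to the stubs of $F$, with the dummy edges at the reserved stubs. The rest of the cycle pairs up these stubs by a matching $M'$ that fits $M(F)$.

By Lemma 1, the sweep keeps some $F'$ with the same signature such that $w(F')\ge w(F)$ and $M(F')$ fits $M'$. Replace $F$ by $F'$, and attach each leaving edge to the stub of $F'$ at the same place in the list. The matchings fit, so we obtain a single spanning cycle. The reserved places agree, so the dummy is still adjacent to $u$ and $v$. Deleting it gives $P_j$.

By Lemma 5, every reattached edge between users keeps its weight. This gives property 1, and properties 2 and 3 hold by construction. For $i\ge j$, the number of cycle edges leaving $[a,c_i]$ is unchanged. This number is twice the number of blocks, which gives property 4.

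Finally, the sweep collects $P_{\ell-1}$ at $b$. ∎

**Proof of Theorem 1.** Consider one round of Algorithm 1. If the columns added so far have optimum at most $g$, then Lemmas 2 and 6 and equation (1) show that the round finds an optimal ranking for them. Otherwise the algorithm stops. This is correct, because adding columns cannot decrease the optimum.

There are at most $kn$ rounds, and each performs $O(m^4)$ sweeps and polynomially many joins. Running the algorithm for $g=0,1,2,\dots$ until it succeeds gives the stated time. ∎

### 2. Few sources of errors

**Proof of Lemma 3.** Add a small $\varepsilon>0$ to the weight of every split, leaving the distances that involve $O$ unchanged. There are finitely many tours, so for small enough $\varepsilon$ a shortest tour of the new instance is also shortest in the original one. Fix such a tour and orient it. From now on all split weights are positive.

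Enlarging the four arcs can only increase the edge counts, so assume that they cover $V$. A split cuts the circle at two places. Let $\alpha$ be the weight of the splits that cut between two cities of $A$ and between two cities of $A'$. Define $\beta$ in the same way for $B$ and $B'$. We show that
$$e(A,A')>2q\quad\Longrightarrow\quad\alpha>\beta.\tag{3}$$
By symmetry, $e(B,B')>2q$ implies $\beta>\alpha$, and the lemma follows.

Suppose $e(A,A')>2q$. Then two of these edges, $u_1\to v_1$ and $u_2\to v_2$, have their tails in the same arc and in the same class. Their four ends are distinct. Replacing them by $u_1u_2$ and $v_1v_2$ gives another tour. Since $\rho(u_1,u_2)=0$, the triangle inequality gives
$$\rho(u_1,u_2)+\rho(v_1,v_2)\le\rho(u_1,v_1)+\rho(u_2,v_2).$$
Optimality therefore requires
$$\delta(u_1,v_1)+\delta(u_2,v_2)-\delta(u_1,u_2)-\delta(v_1,v_2)\le0.\tag{4}$$

A split of weight $\lambda$ contributes $2\lambda$ to (4) if it separates $\{u_1,u_2\}$ from $\{v_1,v_2\}$. It contributes $-2\lambda$ if it separates $\{u_1,v_1\}$ from $\{u_2,v_2\}$. All other splits contribute zero.

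The first kind includes every split counted in $\beta$. It also includes the split $\{A,V\setminus A\}$, which is not counted in $\beta$. Its total weight thus exceeds $\beta$. Every split of the second kind cuts both $A$ and $A'$, so its total weight is at most $\alpha$. Now (4) gives (3). ∎

**Proof of Lemma 4.** Divide $V$ into four arcs, each containing at least $\lfloor|Y|/4\rfloor$ cities of $Y$. By Lemma 3, we can name them $A,B,A',B'$ in cyclic order so that $e(A,A')\le2q$. We enlarge $A$ and $A'$ until they cover $V$.

While $|B|\ge2$, divide $B$ as evenly as possible into an arc $B_1$ next to $A$ and an arc $B_2$ next to $A'$. Lemma 3, applied to $A,B_1,B_2,A'$, shows that $e(B_1,A')\le2q$ or $e(A,B_2)\le2q$. In the first case move $B_1$ into $A$. In the second case move $B_2$ into $A'$. Either move increases $e(A,A')$ by at most $2q$.

After at most $\lceil\log_2N\rceil$ steps, one city of $B$ remains. Moving it into $A$ adds at most two edges. Treat $B'$ in the same way. The final split $\{A,A'\}$ is crossed by at most $t$ edges. ∎

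**Proof of Theorem 2.** Fix the tour of Lemma 3. For $U\subseteq V$, write $b(U)=e(U,V\setminus U)$.

*A decomposition of the tour.* We build a binary tree with root $V$ and singleton leaves in which every node satisfies $b(U)\le25t$. The children of a node $U$ with $|U|\ge2$ are its intersections with the two sides of a split, chosen as follows.

- If $|U|\le3$, split off one city. Both children have $b\le4$.
- If $|U|\ge4$ and $b(U)\le24t$, apply Lemma 4 with $Y=U$. Both children have $b\le25t$ and at most $\frac67|U|$ cities.
- If $b(U)>24t$, let $Y$ contain the cities of $U$ with a tour neighbor in $V\setminus U$. Then $|Y|>12t$, and Lemma 4 puts at least $3t$ of them on each side. Compared with $U$, each child loses at least $3t$ leaving edges and gains at most $t$. So both children have $b\le23t$.

The third case never occurs twice in a row. The depth is therefore $O(\log N)$, and every node is an intersection of $O(\log N)$ arcs.

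Extend the tree above $V$ by adding the cities $o_1,\dots,o_s$ of $O$ one at a time. At most $2s$ tour edges touch $O$. So at most $L=25t+2s$ tour edges leave any node, and the tour induces at most $L$ paths on every node other than the root.

*The dynamic program.* The algorithm does not know this tree. It lists all possible nodes: the intersections of $O(\log N)$ arcs, the singletons, and the sets $V\cup\{o_1,\dots,o_i\}$. There are $N^{O(\log N)}$ of them.

A state consists of a listed set $U$ and at most $L$ pairs of cities in $U$, where a pair may repeat a city. For each state, store the shortest system found so far of vertex-disjoint paths that cover $U$ and have these pairs as ends. Start with the singletons and proceed by increasing $|U|$.

To process $U$, try every pair of states whose sets partition $U$, and every way of adding edges between their path ends that gives at most $L$ disjoint paths. For the set of all cities, require a single cycle instead. Whether a combination is valid depends only on the pairs of ends and the added edges.

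Induction along the tree shows that, at each node below the root, the state induced by our fixed tour stores a path system no longer than the one the tour uses. Hence the program finds a shortest tour. The numbers of states and transitions are $N^{O(L+\log N)}=N^{O(q\log N+s)}$. ∎

**Proof of Theorem 3.** Try all ways of deleting at most $d$ items and $s$ users, and run Algorithm 1 with bound $g$ on each remainder. By assumption, one attempt succeeds. It gives a reference ranking with at most $g$ gaps.

Let $O$ be the set of deleted users. Let $V$ contain the other users and the empty user, who closes the reference ranking into a circle. Use the Hamming distance of the entire matrix $\mathbf C$.

On $V$, the undeleted columns without gaps contribute a circular metric $\delta$. Let $\rho$ be the Hamming distance on all other columns. The undeleted columns with gaps are constant on each of at most $4g+1$ zones. The deleted items allow at most $(k+1)^d$ answer patterns. Counting the empty user separately, $\rho$ has at most $(k+1)^d(4g+1)+1$ classes.

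Theorem 2 finds a shortest tour within the stated time. By (2), removing the empty user gives an optimal ranking. ∎

### 3. Limits

**Proof of Proposition 1.** Let the columns be $\{i,i+1\}$ for $i\in\mathbb Z_m$. Removing one entry makes the matrix consistent. The natural order has one gap. No ranking has fewer, because it has only $m-1$ adjacent pairs.

Let $\mathbf A$ be the adjacency matrix of the $m$-cycle. The update matrix of HnD is $\frac12\mathbf I+\frac14\mathbf A$, and the Laplacian of ABH is $2\mathbf I-\mathbf A$. Both methods therefore sort the users by $\cos\theta_i$, where $\theta_i=2\pi i/m+\psi$ for some $\psi$.

Take three cyclically consecutive users whose angles lie in $[0,\pi]$ modulo $2\pi$. The reflection of the open arc between the outer two has length $4\pi/m$, so it contains the angle of a fourth user. That user's score lies strictly between the scores of the outer two. Hence one of the two columns joining the three users has a gap.

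At least $\lfloor m/2\rfloor$ users have angles in $[0,\pi]$. They give at least $m/4-2$ disjoint pairs of such columns. ∎

**Proof of Proposition 2.** For part 1, take a connected graph with $m$ vertices and $n$ edges, and use its edges as columns. By (1), it has a Hamiltonian path exactly when $\operatorname{OPT}=n-m+1$. Also, $\operatorname{OPT}\le n$. The excluded algorithm would thus decide Hamiltonian path in time $2^{o(n)}$. This contradicts ETH, by the sparsification lemma [18] and the standard linear-size reduction from 3-SAT.

For parts 2 and 3, we use that Hamiltonian cycle is NP-hard on connected induced subgraphs of the square grid [19]. Translate an $N$-vertex instance so that its coordinates lie in $\{0,\dots,N\}$. Suppose we encode these numbers by binary words so that consecutive numbers have Hamming distance one and other distinct numbers have distance at least two. Encode a vertex by concatenating the words of its two coordinates. Then the graph is Hamiltonian exactly when the encoded points have a tour of length $N$. After complementing columns to make one point the empty user, (2) turns this into gap minimization.

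For part 2, let $G$ be a Gray code of length $O(\log N)$, and encode $i$ by $(G(\lfloor i/2\rfloor),G(\lceil i/2\rceil))$. Consecutive numbers differ in one bit. Numbers at distance two or more differ in both halves.

For part 3, use the unary encoding. The columns of each coordinate are prefixes or suffixes in the order of that coordinate, also after complementing. Each of the two groups is therefore consistent. ∎
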